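# The Limits of Set Cover Bounds and Column Generation for Multi-Vehicle Submodular Dispatching

Claude

*Autonomous unpublished manuscript*

Motivated by the empirical success of the strengthened set cover formulation of Erazo and Toriello (2024), we study its worst case for $n$ orders, $m$ identical vehicles and monotone submodular dispatch times. The strengthening turns one lower bound on the makespan into another, so it can be repeated. We show that even the limiting bound has worst-case gap $(1+o(1))\ln(n/m)$ when $m$ and $n/m$ both grow faster than every power of $\ln n$. In this range, the gap after $t$ rounds started from zero is $\Theta(m/t+\ln(n/m))$. For fixed $m$ and zero release times, the worst-case gap remains $m$. Moreover, we consider algorithms that access dispatch times by solving arbitrary single-vehicle pricing problems exactly. For fixed $0<\gamma<1$, the best ratio they can guarantee over all fleet sizes with $2^{n^\gamma}$ pricing calls is $(1-\gamma+o(1))\ln n$. The logarithmic lower bounds rest on a construction of matroids from set systems whose members may overlap heavily in pairs.

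*Key words:* submodular; machine scheduling; column generation; integrality gap; matroids

## 1. Introduction

Column generation divides a fleet problem in two: a pricing problem plans the work of one vehicle, and a master problem combines such plans. Erazo and Toriello (2024) apply this approach to the Multi-Vehicle Submodular Dispatching Problem (MSMD), which models batching in same-day delivery and machine scheduling. They show that each of their four linear relaxations can underestimate the optimal makespan by a factor of $m$, the fleet size.

Their remedy is to take a known lower bound $L$ and charge every column of the set cover formulation at least $L$. This closes the gap on their worst-case examples. On every group of 15-order test instances, the resulting bound reaches at least 95.9% of the optimum in geometric mean. They give no worst-case analysis of the strengthened bound.

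Two further improvements suggest themselves. The new bound can be used as $L$ in another round, and the formulation can be embedded in a method with branching and cuts. This paper establishes limits on both, even when the pricing problems are solved at no cost.

### 1.1. Problem Definition

An instance has orders $N=[n]:=\{1,\dots,n\}$ with release times $r_i\ge0$, and $m$ identical vehicles, where $2\le m\le n$. A batch $S\subseteq N$ may depart once all its orders are released, and then occupies a vehicle for $f(S)$ time units. The function $f$ is monotone and submodular, with $f(\varnothing)=0$.

Let $\mathrm{SMD}(S)$ be the minimum makespan of one vehicle that serves the orders $S$, possibly in several batches. The optimal makespan $z^*$ is the minimum of $\max_v\mathrm{SMD}(S_v)$ over partitions of $N$ into possibly empty sets $S_1,\dots,S_m$. The *gap* of a lower bound $L$ is $z^*/L$; we ignore instances with $z^*=0$.

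### 1.2. Contributions and Organization

1. We identify the limit of repeated strengthening and determine its worst-case gap in two regimes. The gap is $(1+o(1))\ln(n/m)$ if $m$ and $n/m$ both grow faster than every power of $\ln n$. It is $(1-o(1))m$ if $m\ln m=o(\ln n)$ and release times are zero.
2. In the first regime, we show that $t$ rounds started from zero leave a worst-case gap of $\Theta(m/t+\ln(n/m))$.
3. We give a tight trade-off between the number of exact pricing calls and the ratio that can be guaranteed over all fleet sizes. The lower bound allows randomization, unlimited computation and nonlinear pricing objectives.
4. We turn any set system with small $(k+1)$-wise intersections into a matroid whose low-rank sets are controlled by the system. This is the main technical step.

All our lower bounds hold with zero release times. Section 2 reviews related work, and Section 3 presents the formulation and the basic upper bounds. Section 4 studies the gap, Section 5 studies pricing calls, and Section 6 concludes. The longer proofs are in the appendices.

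## 2. Literature Review

### 2.1. Dispatching and Submodular Load Balancing

Erazo and Toriello (2025) study the single-vehicle problem. Erazo and Toriello (2024) introduce MSMD; the factor-$m$ examples are their Proposition 13, and the strengthening is their Theorem 6.

With zero release times, MSMD is submodular load balancing. Svitkina and Fleischer (2011) show that the best ratio with polynomially many value queries is $\Theta(\sqrt{n/\ln n})$. Their lower bound does not imply a gap for the strengthened formulation, because value queries do not solve its pricing problem efficiently. Indeed, with exact pricing the ratio drops to $O(\ln n)$.

### 2.2. Configuration Linear Programs

The limit of repeated strengthening is the configuration LP bound. Ayyadevara, Bansal, and Prabhu (2023) prove an $\Omega(\sqrt{\log n})$ gap for this LP on unrelated machines whose loads are given by norms. Elmachtoub, Natura, and Neuwohner (2026) prove an $\Omega(\log\log n)$ gap for facility location with a common matroid rank cost. In both problems, the cost of an item depends on where it is assigned.

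For the max-min counterpart of our problem, with one common submodular function, Boehmer (2026) shows that the gap is at most 3. Our results rule out a constant bound for the min-max problem.

Our upper bounds use the classical greedy analysis of set cover (Lovász 1975). The trade-off in Section 5 parallels the exponential-time set cover algorithms of Cygan, Kowalik, and Wykurz (2009). The contribution here is the matching lower bounds.

### 2.3. Matroid Constructions

The number of members of a set system needed to cover $S$ is subadditive in $S$, but generally not submodular. Set cover gaps therefore do not transfer directly. Balcan and Harvey (2018) construct matroids in which prescribed, nearly disjoint sets have low rank. Elmachtoub, Natura, and Neuwohner (2026) approximate small cover numbers by a matroid rank function, again for sets that hardly overlap. These are the closest precedents for our construction.

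To obtain the sharp constant, we need sets of rank $n^{o(1)}$ whose pairwise intersections have $n^{1-o(1)}$ elements. We handle these overlaps with spaces of symmetric polynomials. Our treatment of deep intersections resembles the approximation method of Razborov (1985), and one lemma passes to a spread family as in Alweiss et al. (2021).

## 3. Model Formulation and Preliminaries

The function $\mathrm{SMD}$ is monotone. It is also subadditive, since one schedule can be delayed until another ends. For non-empty $S$,

$$\max\Big\{f(S),\ \max_{i\in S}r_i\Big\}\le \mathrm{SMD}(S)\le f(S)+\max_{i\in S}r_i. \tag{1}$$

In particular, $\mathrm{SMD}=f$ when release times are zero.

A *fractional cover* of $Y\subseteq N$ is a vector $x\ge0$ with $\sum_{S\ni i}x_S\ge1$ for all $i\in Y$. Its *weight* is $\sum_Sx_S$. Monotone submodular functions are fractionally subadditive, so every such cover satisfies

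$$f(Y)\le\sum_Sx_Sf(S). \tag{2}$$

Given a lower bound $L$, the strengthened formulation of Erazo and Toriello (2024) is the following, where $S$ ranges over non-empty subsets of $N$:

$$
\begin{aligned}
\min\ & z\\
\text{s.t. } & z\ge\sum_S\max\{\mathrm{SMD}(S),L\}\,x_{S,v} && \forall v\in[m]\\
&\sum_v\sum_Sx_{S,v}=m\\
&\sum_v\sum_{S\ni i}x_{S,v}=1&&\forall i\in N\\
&x_{S,v}\in\{0,1\}.
\end{aligned}
$$

Let $X$ be the set of fractional covers of $N$ that have weight exactly $m$ and cover each order exactly once. Averaging over the vehicles shows that the linear relaxation has value

$$\Phi(L)=\min_{x\in X}\frac1m\sum_S\max\{\mathrm{SMD}(S),L\}\,x_S.$$

Define the *configuration bound* $z^C$ as the least $L$ such that some $x\in X$ uses only sets with $\mathrm{SMD}(S)\le L$.

**PROPOSITION 1.** *(a) If $N$ has a fractional cover of weight at most $m$ by sets with $\mathrm{SMD}(S)\le L$, then $z^C\le L$. In particular, $z^C\le z^*$.*

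*(b) If $L_0\le z^C$, the sequence $L_t=\Phi(L_{t-1})$ is non-decreasing and converges to $z^C$. If $L\ge z^C$, then $\Phi(L)=L$.*

*Proof:* (a) For each over-covered order $i$, move weight from sets $S\ni i$ to $S\setminus\{i\}$ until $i$ is covered exactly once. Discard any weight on the empty set. The partition into singletons has weight $n\ge m$, so a convex combination of the two vectors lies in $X$. By monotonicity, it uses only sets with $\mathrm{SMD}(S)\le L$.

(b) The function $\Phi$ is continuous and non-decreasing. It satisfies $\Phi(L)\ge L$, with equality exactly when $L\ge z^C$. Hence the sequence is non-decreasing, stays at most $\Phi(z^C)=z^C$, and converges to a fixed point. ∎

On the instances we construct, starting from one of the other general bounds for MSMD leads to the same limit.

**PROPOSITION 2.** *With zero release times, the bound in Proposition 5 of Erazo and Toriello (2024) and the LP bounds of their first three formulations are at most $z^C$.*

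*Proof:* Their combinatorial bound is a maximum of terms $f(S)/\min\{m,|S|\}$. By (2), $f(S)\le mz^C$ and $f(S)\le|S|z^C$.

Now let $x\in X$ attain $z^C$, and set all departure times to zero. In their first formulation, give batch $S$ weight $x_S/m$ on each vehicle. In their flow formulation, keep $x$ and send $\sum_{S:\max S=i}x_S$ units along the path $0\to i\to n+1$ for each $i$. Both solutions are feasible with makespan $z^C$. By their Theorem 1, the second formulation has the same LP value as the first. ∎

**PROPOSITION 3.** *Let $\lambda=\lceil\ln(n/m)\rceil$. Then $z^*\le\min\{m+1,\lambda+1\}\,z^C$. With zero release times, also $z^*\le mz^C$.*

*Proof:* By (1) and (2), $\max_ir_i\le z^C$ and $f(N)\le mz^C$. Dispatching $N$ as one batch gives both bounds in terms of $m$.

Given a fractional cover of weight at most $w$, some set in its support contains at least a $1/w$ fraction of the orders still uncovered. Thus $m\lambda$ greedy steps leave at most $ne^{-\lambda}\le m$ orders, which we cover by singletons. Each vehicle receives at most $\lambda+1$ of the chosen sets, and subadditivity finishes the proof. ∎

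We use two standard probabilistic facts. *Harris's inequality* (Harris 1960) states that $\Pr[\bigcap_jE_j]\ge\prod_j\Pr[E_j]$ for decreasing events $E_j$ under a product measure on $\{0,1\}^I$. The *Chernoff bound* states that a binomial variable with mean $\mu$ is at most $\mu-a$ with probability at most $e^{-a^2/(2\mu)}$, for $a\ge0$.

## 4. Worst-Case Gap of the Strengthened Bound

Let $\Gamma(m,n)$ be the supremum of $z^*/z^C$ over instances with $m$ vehicles and $n$ orders. Let $\Gamma_0(m,n)$ be the same supremum for zero release times.

### 4.1. Small Fleets

**THEOREM 1.** *Let $d\ge1$ be an integer, $0<\eta\le1$ and $n\ge\binom{md}{d}$. Then*

$$\Gamma_0(m,n)\ge\frac{m}{1+\eta}\Big(1-e^{-\eta^2d/(4m)}\Big).$$

*Proof:* Orders that do not affect $f$ can be added freely, so assume $n=\binom{md}{d}$. Identify the orders with the $d$-subsets of $[md]$. Let $J$ contain each element of $[md]$ independently with probability $p=(1+\eta)/m$, and set

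$$f(S)=\Pr[\,J\text{ contains some member of }S\,].$$

This is a weighted coverage function, so it is monotone and submodular. For each $j\in[md]$, the set of orders containing $j$ has value at most $p$. Weight $1/d$ on each of these sets gives a fractional cover of weight $m$. Hence $z^C\le p$.

For any partition $S_1,\dots,S_m$, the Harris and Chernoff inequalities give

$$\prod_{v=1}^m\big(1-f(S_v)\big)\le1-f(N)=\Pr[\,|J|<d\,]\le e^{-\eta^2d/4}.$$

Therefore $f(S_v)\ge1-e^{-\eta^2d/(4m)}$ for some $v$. ∎

With a fixed fleet and zero release times, the worst-case gap is thus $m$ both before and after strengthening.

### 4.2. Matroids from Set Systems

For a finite family $(A_j)_{j\in I}$ of subsets of $N$, write $A_T=\bigcap_{j\in T}A_j$, with $A_\varnothing=N$. We want a dispatch time under which the sets $A_j$ with $j$ in a chosen set $H$ are cheap. Any set that costs at most $\ell$ times as much should be essentially a union of $\ell$ of them.

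**THEOREM 2.** *Let $k,\Delta\ge1$ and $\Lambda\ge5$ be integers, and put $\kappa=3k^3\Lambda^2$ and $K=\kappa^k$. Suppose $|A_T|\le\Delta$ whenever $|T|>k$. There are a number $\beta>0$ and matroid rank functions $f_H$ on $N$, one for each $H\subseteq I$, with the following properties.*

*(i) $f_H(A_j)\le\beta$ for every $j\in H$.*

*(ii) If $f_H(S)\le\ell\beta$ and $0\le\ell\le\Lambda$, there is a family $\mathcal T$ of non-empty subsets of $H$, each of size at most $k$, with*

$$\Big|S\setminus\bigcup_{T\in\mathcal T}A_T\Big|\le4K^4\Delta.$$

*This family has at most $\ell+3$ singletons, and at most $\kappa^s$ members of each size $s$.*

*(iii) $f_H(S)=\min\{f_U(S):U\subseteq H,\ |U|\le2kK\}$ for every $S\subseteq N$.*

The proof is in Appendix A. It encodes a union of sets $A_T$ by a space of polynomials that vanish at corresponding points, and charges the codimension of that space. Codimension is modular on subspaces, but the encoding misses intersections of more than $k$ sets. Those intersections contain few orders, so a slightly concave charge pays for them.

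### 4.3. Large Fleets

We apply Theorem 2 to a collection of random partitions. For $3\le m\le n$ and an integer $b\ge4\log_2n$, set

$$q=m-1,\qquad k=\Big\lceil\frac{\ln n}{\ln q}\Big\rceil,\qquad\Lambda=\lceil\ln n\rceil,\qquad\Delta=2(k+1)b+3,\qquad B=2^b,$$

and define $\kappa$ and $K$ as in Theorem 2. Since $k\le2\Lambda$, we have $\kappa\le24\Lambda^5$. Therefore

$$\ell:=\ln\frac{n}{16mK^4\Delta}-6=\ln\frac{n}{mb}-O\Big(\frac{\ln n\,\ln\ln n}{\ln m}\Big), \tag{3}$$

with an absolute implied constant. Let $I=[B]\times[q]$, and call $\{a\}\times[q]$ *block* $a$.

**PROPOSITION 4.** *Let $u\ge1$ be an integer. Suppose $\Lambda\ge5$, $\ell\ge0$ and $m\ge\max\{4\kappa^2,(u+1)(\Lambda+1)\}$. There are $\beta>0$ and matroid rank functions $f_H$, $H\subseteq I$, that satisfy Theorem 2(iii) and the following, for the instance with dispatch time $f_H$ and zero release times.*

*(a) If $H$ has at most $u$ elements in each block, then $z^*>\ell\beta$.*

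*(b) If $H=[B]\times\{1\}$, then $z^C\le\beta$.*

*(c) If $H$ contains a whole block, then $z^*\le\beta$.*

The proof is in Appendix B.

**THEOREM 3.** *There is an absolute constant $C$ such that, for all $3\le m\le n$,*

$$\ln\frac nm-C\,\frac{\ln n\,\ln\ln n}{\ln m}\ \le\ \Gamma_0(m,n)\ \le\ \Gamma(m,n)\ \le\ \ln\frac nm+2.$$

*The lower bound holds even for matroid rank functions.*

*Proof:* The upper bound is Proposition 3. For the lower bound, take $u=1$, $b=\lceil4\log_2n\rceil$ and $H=[B]\times\{1\}$. If the hypotheses of Proposition 4 hold, parts (a) and (b) give $z^*/z^C>\ell$. The claim then follows from (3), as $\ln b=O(\ln\ln n)$.

Otherwise $n$ is bounded, or $\ell<0$, or $m<4\kappa^2$ and hence $\ln m=O(\ln\ln n)$. In each case the stated lower bound is negative for a sufficiently large $C$. ∎

**COROLLARY 1.** *Let $n\to\infty$.*

*(a) If $m$ and $n/m$ both grow faster than every power of $\ln n$, then $\Gamma_0(m,n)$ and $\Gamma(m,n)$ are both $(1+o(1))\ln(n/m)$.*

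*(b) If $m\ln m=o(\ln n)$, then $\Gamma_0(m,n)=(1-o(1))m$.*

*(c) $\max_m\Gamma(m,n)=(1+o(1))\ln n$.*

*Proof:* (a) If $m\le\sqrt n$, the error term in Theorem 3 is $o(\ln n)$ and $\ln(n/m)\ge\frac12\ln n$. If $m>\sqrt n$, the error term is $O(\ln\ln n)=o(\ln(n/m))$.

(b) Take $d=\lfloor\ln n/\ln(em)\rfloor$, so that $\binom{md}d\le(em)^d\le n$ and $d/m\to\infty$. Apply Theorem 1 with $\eta=(m/d)^{1/3}$, together with Proposition 3.

(c) Use (a) with $m=\lceil\exp((\ln n)^{2/3})\rceil$, together with Proposition 3. ∎

### 4.4. Number of Rounds

We next consider a finite number of rounds. Let $L_0=0$ and $L_t=\Phi(L_{t-1})$, so that $L_1$ is the unstrengthened set cover bound.

**THEOREM 4.** *For every $t\ge1$, the supremum of $z^*/L_t$ over instances with $m$ vehicles and $n$ orders lies between*

$$\max\{m/t,\ \Gamma(m,n)\}\qquad\text{and}\qquad 8m/t+4\lceil\ln(n/m)\rceil+2.$$

*In the range of Corollary 1(a), it is $\Theta(m/t+\ln(n/m))$.*

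*Proof:* Since $L_t\le z^C$, the supremum is at least $\Gamma(m,n)$. Next take zero release times, and let $f(S)$ be 1 if $1\in S$ and 0 otherwise. This is the limiting example in Proposition 13 of Erazo and Toriello (2024). Here $z^*=1$ and $\Phi(L)=L+(1-L)/m$ on $[0,1]$, so $L_t\le t/m$.

For the upper bound, choose $s<t$ with $L_{s+1}-L_s\le L_t/t$, and let $x\in X$ attain $\Phi(L_s)$. Call $S$ *long* if $\mathrm{SMD}(S)>2L_t$. Then

$$\sum_{S\text{ long}}x_S\,\mathrm{SMD}(S)\le2\sum_Sx_S\max\{\mathrm{SMD}(S)-L_s,0\}=2m(L_{s+1}-L_s)\le\frac{2mL_t}{t}.$$

Let $Y$ contain the orders that receive weight at least $1/2$ from long sets. By (1) and (2), $f(Y)$ and all release times in $Y$ are at most $4mL_t/t$. Hence $\mathrm{SMD}(Y)\le8mL_t/t$.

Restricted to the sets that are not long, $2x$ is a fractional cover of $N\setminus Y$ of weight at most $2m$. The greedy argument of Proposition 3 covers $N\setminus Y$ with $2\lceil\ln(n/m)\rceil+1$ sets per vehicle, each of makespan at most $2L_t$. Finally, add $Y$ to one vehicle. ∎

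## 5. Column Generation with Exact Pricing

An integrality gap leaves open whether branching and cuts can do better. We therefore allow any method that learns about dispatch times only through single-vehicle pricing problems.

In a *pricing call*, the algorithm submits a function $\psi(S,\zeta)$ that is non-decreasing in $\zeta$. It receives a set $S$ minimizing $\psi(S,\mathrm{SMD}(S))$, along with $\mathrm{SMD}(S)$. Ties are broken by smaller $\mathrm{SMD}(S)$, and then by a fixed order on sets. The algorithm has unlimited computation and returns a partition $S_1,\dots,S_m$.

The pricing problem of the strengthened formulation is the case $\psi(S,\zeta)=\pi_0\max\{\zeta,L\}-\sum_{i\in S}\pi_i$ with $\pi_0\ge0$. Because $\psi$ may depend arbitrarily on $S$, it can include any branching restriction or cut coefficient determined by a column's orders. A call can also evaluate $\mathrm{SMD}$ on a given set.

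**THEOREM 5.** *Fix $0<\gamma<1$ and $\delta>0$, and let $n\to\infty$.*

*(a) A deterministic algorithm with at most $2^{n^\gamma}$ pricing calls achieves ratio $(1-\gamma)\ln n+O(1)$ on every instance.*

*(b) Let $m=\lceil\exp((\ln n)^{2/3})\rceil$. For every randomized algorithm that makes at most $2^{n^\gamma}$ pricing calls, there is an instance on which it achieves ratio $(1-\gamma-\delta)\ln n$ with probability only $o(1)$. This instance has zero release times and a matroid rank function as its dispatch time.*

The proof is in Appendix C. The greedy phase of the algorithm in (a), run to completion, gives ratio $\ln n+O(1)$ with polynomially many calls. By (b), any fixed improvement of the leading constant requires $2^{n^{\Omega(1)}}$ calls.

## 6. Conclusions

Repeated strengthening reduces the worst-case gap of the set cover formulation to at most $\min\{m+1,\ln(n/m)+2\}$. We showed that the logarithmic term is asymptotically exact for a wide range of fleet sizes, and that the factor $m$ survives for small fleets. Over all fleet sizes, no method with polynomially many pricing calls improves on $(1-o(1))\ln n$.

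Our estimates do not determine the leading constant for $m$ between order $\ln n/\ln\ln n$ and a fixed power of $\ln n$, or when $n/m$ is polylogarithmic. The hard functions are also specially constructed, so smaller gaps remain possible for family setups or routing on trees. A constant guarantee for those applications would have to use more than submodularity.

## References

Alweiss R, Lovett S, Wu K, Zhang J, 2021 *Improved bounds for the sunflower lemma*. Annals of Mathematics 194(3):795–815.

Ayyadevara N, Bansal N, Prabhu M, 2023 *On minimizing generalized makespan on unrelated machines*. arXiv:2307.13937.

Balcan MF, Harvey NJA, 2018 *Submodular functions: Learnability, structure, and optimization*. SIAM Journal on Computing 47(3):703–754.

Boehmer K, 2026 *Submodular max-min allocation under identical valuations*. arXiv:2604.12417.

Cygan M, Kowalik Ł, Wykurz M, 2009 *Exponential-time approximation of weighted set cover*. Information Processing Letters 109(16):957–961.

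Elmachtoub AN, Natura B, Neuwohner M, 2026 *Settling the approximability of submodular facility location*. arXiv:2610.18828.

Erazo I, Toriello A, 2024 *Submodular dispatching with multiple vehicles*. Preprint, Optimization Online.

Erazo I, Toriello A, 2025 *Optimizing the trade-off between batching and waiting: Subadditive dispatching*. Operations Research, doi:10.1287/opre.2022.0327.

Harris TE, 1960 *A lower bound for the critical probability in a certain percolation process*. Proceedings of the Cambridge Philosophical Society 56:13–20.

Lovász L, 1975 *On the ratio of optimal integral and fractional covers*. Discrete Mathematics 13:383–390.

Razborov AA, 1985 *Lower bounds on the monotone complexity of some Boolean functions*. Doklady Akademii Nauk SSSR 281:798–801.

Razborov AA, 1995 *Bounded arithmetic and lower bounds in Boolean complexity*. Feasible Mathematics II, 344–386 (Birkhäuser).

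Schwartz JT, 1980 *Fast probabilistic algorithms for verification of polynomial identities*. Journal of the ACM 27(4):701–717.

Svitkina Z, Fleischer L, 2011 *Submodular approximation: Sampling-based algorithms and lower bounds*. SIAM Journal on Computing 40(6):1715–1737.

## Appendix A: Proof of Theorem 2

### A.1. Roots of Polynomial Spaces

Put $D=k\Lambda^2$, so that $\kappa=3k^2D$. Let $\mathcal P$ be the space of real symmetric polynomials in $y_1,\dots,y_k$ of degree at most $D$ in each variable. Its dimension is

$$R=\binom{D+k}{k}\le(D+1)^k\le K.$$

Choose real numbers $\theta_j$, $j\in I$, that are algebraically independent over $\mathbb Q$. Fix an order on $I$, and let $\theta(T)$ be the tuple $(\theta_j)_{j\in T}$.

A set $T\subseteq I$ with $|T|\le k$ is a *root* of a subspace $W\subseteq\mathcal P$ if $P(\theta(T),y_{|T|+1},\dots,y_k)$ is the zero polynomial for every $P\in W$. By symmetry, a superset of a root is a root, provided it has size at most $k$. The empty set is a root only of $W=\{0\}$.

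**LEMMA 1.** *For $1\le s\le k$, every subspace $W$ has at most $\kappa^s$ inclusion-minimal roots of size $s$. In total, it has at most $2K$ minimal roots.*

*Proof:* Suppose the family $\mathcal F$ of minimal roots of size $s$ has more than $\kappa^s$ members. For $Q\subseteq I$, let $\mathcal F_Q=\{T\setminus Q:Q\subseteq T\in\mathcal F\}$. Choose an inclusion-maximal $Q$ with $|\mathcal F_Q|>\kappa^{s-|Q|}$; one exists because $\varnothing$ qualifies. Then $h:=s-|Q|\ge1$. By maximality, a uniformly random $U\in\mathcal F_Q$ satisfies

$$\Pr[V\subseteq U]\le\kappa^{-|V|}\qquad\text{for all }V\subseteq I. \tag{4}$$

We will show that $Q$ is a root, which contradicts the minimality of the members of $\mathcal F$ containing it.

Let $c=3kD=\kappa/k$, and choose $\xi\in[c]^I$ uniformly at random. For fixed $U,U'\in\mathcal F_Q$, conditioning on the coordinates in $U'$ gives

$$\Pr_\xi[\xi(U)=\xi(U')]\le c^{-|U\setminus U'|}=c^{-h}c^{|U\cap U'|}.$$

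Now let $U$ and $U'$ be independent and uniform. Summing over the possible intersections $V\subseteq U'$ and using (4),

$$\Pr_{\xi,U,U'}[\xi(U)=\xi(U')]\le c^{-h}\sum_{v=0}^h\binom hv\Big(\frac c\kappa\Big)^v=c^{-h}\Big(1+\frac1k\Big)^h<3c^{-h}.$$

Fix $\xi$ for which the probability over $U,U'$ is less than $3c^{-h}$. By Cauchy–Schwarz, the tuples $\xi(U)$ take more than $c^h/3$ distinct values in $[c]^h$.

A non-zero polynomial in $h$ variables of total degree at most $hD$ has at most $hDc^{h-1}\le c^h/3$ zeros in $[c]^h$ (Schwartz 1980). Form the matrix whose row $U\in\mathcal F_Q$ lists the values at $\xi(U)$ of all monomials of degree at most $D$ in each variable. This matrix therefore has full column rank.

One of its maximal minors is thus a non-zero integer polynomial in the entries of $\xi$. By algebraic independence, that minor is also non-zero at $\theta$. Consequently, a real polynomial of degree at most $D$ in each of $h$ variables that vanishes at every $\theta(U)$, $U\in\mathcal F_Q$, is zero.

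For $P\in W$ and $y\in\mathbb R^{k-s}$, the polynomial $P(\theta(Q),\,\cdot\,,y)$ vanishes at every $\theta(U)$, because $Q\cup U$ is a root. It is therefore zero for every $y$, and so $Q$ is a root.

The total count follows from $\sum_{s=0}^k\kappa^s\le2K$. ∎

### A.2. Definition and Submodularity of the Dispatch Time

Let $Z_H(W)$ be the union of the sets $A_T$ over all roots $T\subseteq H$ of $W$. The minimal roots suffice in this union. If $W\subseteq W'$, then $Z_H(W)\supseteq Z_H(W')$. Define

$$\sigma=2K^2\Delta,\qquad\phi(x)=\sigma x(2\Lambda R-x),\qquad g(W)=\phi(\operatorname{codim}W),$$

$$f_H(S)=\min_{W}\big\{g(W)+|S\setminus Z_H(W)|\big\}, \tag{5}$$

where $W$ ranges over the subspaces of $\mathcal P$. The minimum is attained because its terms are non-negative integers. The function $f_H$ is monotone, and $W=\mathcal P$ gives $f_H(S)\le|S|$. To show that it is a matroid rank function, it remains to prove submodularity.

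Let $W$ and $W'$ attain (5) for $S$ and $S'$, and write $Z=Z_H(W)$ and $Z'=Z_H(W')$. Checking one order at a time gives

$$|S\setminus Z|+|S'\setminus Z'|\ge|(S\cup S')\setminus(Z\cup Z')|+|(S\cap S')\setminus(Z\cap Z')|. \tag{6}$$

We have $Z_H(W\cap W')\supseteq Z\cup Z'$. Let $E=(Z\cap Z')\setminus Z_H(W+W')$. We claim that

$$g(W)+g(W')\ge g(W\cap W')+g(W+W')+|E|. \tag{7}$$

If one of $W,W'$ contains the other, then $E=\varnothing$ and (7) is an equality. Otherwise, put $x=\operatorname{codim}(W+W')$. The codimensions of $W$, $W'$ and $W\cap W'$ are then $x+a$, $x+a'$ and $x+a+a'$ for some integers $a,a'\ge1$. Thus

$$g(W)+g(W')-g(W\cap W')-g(W+W')=2\sigma aa'\ge4K^2\Delta.$$

An order in $E$ lies in $A_T\cap A_{T'}=A_{T\cup T'}$ for minimal roots $T,T'\subseteq H$ of $W,W'$, respectively. If $|T\cup T'|\le k$, then $T\cup T'$ is a root of both spaces, and hence of $W+W'$. This contradicts the definition of $E$. So $|T\cup T'|>k$ and $|A_{T\cup T'}|\le\Delta$. By Lemma 1 there are at most $4K^2$ pairs $(T,T')$, so $|E|\le4K^2\Delta$. This proves (7).

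Use $W\cap W'$ in (5) for $S\cup S'$, and $W+W'$ for $S\cap S'$. Adding (6) and (7) yields

$$f_H(S)+f_H(S')\ge f_H(S\cup S')+f_H(S\cap S').$$

### A.3. Verification of Properties (i)–(iii)

A symmetric polynomial vanishes identically at $y_1=\theta_j$ exactly when it is divisible by $\prod_{v=1}^k(y_v-\theta_j)$. These products are coprime for different $j$, and the quotients are symmetric. Hence the members of $\mathcal P$ with this property for $s$ given indices form a space of dimension $\binom{D-s+k}{k}$ if $s\le D$, and the zero space if $s>D$.

Let $\varepsilon=k/(D+k)=1/(\Lambda^2+1)$. For $s=1$, the space just described has codimension $\varepsilon R$. Setting $\beta=\phi(\varepsilon R)$ proves (i). Note that $\beta\le2\sigma\Lambda\varepsilon R^2$.

For (ii), let $W$ attain (5) for $S$, and let $x=\operatorname{codim}W$. Then

$$\sigma x(2\Lambda-1)R\le\phi(x)\le\ell\beta\le2\sigma\Lambda\ell\varepsilon R^2.$$

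Writing $\ell'=\ell+1$, we obtain $x/R\le\ell'\varepsilon<1$. In particular $W\ne\{0\}$, so all its roots are non-empty. Let $\mathcal T$ consist of its minimal roots contained in $H$. Lemma 1 bounds their number in each size, and

$$|S\setminus Z_H(W)|\le\Lambda\beta\le2\sigma R^2\le4K^4\Delta.$$

If $W$ has $s$ singleton roots, then $s\le D$ and

$$1-\ell'\varepsilon\le\frac{\dim W}R\le\prod_{v=1}^k\Big(1-\frac s{D+v}\Big)\le e^{-s\varepsilon}\le\frac1{1+s\varepsilon}.$$

Rearranging, and using $\ell'\le\Lambda+1$ and $\Lambda\ge5$, gives

$$s\le\frac{\ell'}{1-\ell'\varepsilon}=\ell'+\frac{(\ell')^2}{\Lambda^2+1-\ell'}\le\ell'+\frac{(\Lambda+1)^2}{\Lambda^2-\Lambda}\le\ell+3.$$

For (iii), $U\subseteq H$ implies $Z_U(W)\subseteq Z_H(W)$ for all $W$, so $f_U\ge f_H$. Conversely, let $W$ attain $f_H(S)$, and let $U$ be the union of its minimal roots contained in $H$. Then $|U|\le2kK$ and $Z_U(W)=Z_H(W)$, so $f_U(S)\le f_H(S)$. ∎

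## Appendix B: Proof of Proposition 4

For each block $a\in[B]$, independently give every order a uniformly random color in $[q]$. Let $A_{(a,c)}$ be the set of orders with color $c$ in block $a$. Note that $|I|+1\le Bm\le2^{2b}$. We show that each of the following three properties fails with probability at most $1/4$.

**Small intersections.** *Every $T\subseteq I$ with $|T|=k+1$ has $|A_T|\le\Delta$.*

If $T$ has two elements in one block, then $A_T$ is empty. Otherwise $|A_T|$ is binomial with mean $nq^{-k-1}\le1$, so $\Pr[|A_T|\ge\Delta]\le1/\Delta!\le2^{1-\Delta}$. The failure probability is at most $2^{2b(k+1)}2^{1-\Delta}=1/4$.

**Fractional coverage.** *Every order has color 1 in at least $B/m$ blocks.*

For each order, this count is binomial with mean $B/q=B/m+B/(mq)$. Since $B\ge n^4$, the Chernoff bound shows that the failure probability is at most $ne^{-B/(2m^2q)}\le ne^{-n/2}<1/4$.

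**No small cover.** Call a family $\mathcal T$ of non-empty subsets of $I$, each of size at most $k$, *admissible* if:

- it has at most $m(\ell+3)$ singletons, and at most $m\kappa^s$ members of each size $s$;
- its union has at most $u$ elements in each block.

Let $\mu=ne^{-\ell-6}=16mK^4\Delta$. The third property is that *every admissible family leaves more than $\mu/2$ orders outside $\bigcup_{T\in\mathcal T}A_T$.*

Fix an admissible $\mathcal T$ and an order $i$. Reveal whether $i\in A_j$ for one index $j\in\bigcup\mathcal T$ at a time. At most $u-1$ colors of the same block have been excluded earlier, so each conditional probability is at most $p=1/(m-u)$. We can therefore couple the set of these indices $j$ with $i\in A_j$ inside a random set that contains each index independently with probability $p$. By Harris's inequality,

$$\Pr\Big[i\notin\bigcup_{T\in\mathcal T}A_T\Big]\ge\prod_{T\in\mathcal T}\big(1-p^{|T|}\big)\ge\exp\Big(-\frac{mp}{1-p}\Big[\ell+3+\sum_{s\ge2}\kappa^sp^{s-1}\Big]\Big).$$

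The hypotheses on $m$ give $mp/(1-p)=m/(m-u-1)\le1+1/\Lambda$. They also give $p\le2/m\le1/(2\kappa^2)$, so the sum over $s$ is at most 1. Since $\ell\le\Lambda$, we have $(1+1/\Lambda)(\ell+4)\le\ell+6$. The probability is therefore at least $e^{-\ell-6}$.

Orders are colored independently, so the number of uncovered orders is binomial with mean at least $\mu$. It is at most $\mu/2$ with probability at most $e^{-\mu/8}=e^{-2mK^4\Delta}$. An admissible family has at most $2mK$ members, so the number of such families is at most

$$(|I|+1)^{2mKk}\le2^{4mKkb}\le2^{2mK\Delta}.$$

The union bound gives a failure probability below $1/4$.

Fix colorings with all three properties. By the first, Theorem 2 applies and supplies $\beta$ and the functions $f_H$.

(a) Suppose a partition $S_1,\dots,S_m$ has $f_H(S_v)\le\ell\beta$ for all $v$. The union of the $m$ families from Theorem 2(ii) is admissible. It leaves at most $4mK^4\Delta<\mu/2$ orders uncovered, a contradiction.

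(b) Weight $m/B$ on each set $A_{(a,1)}$ gives a fractional cover of weight $m$. Apply Theorem 2(i) and Proposition 1(a).

(c) The $q<m$ sets of the block partition $N$, and each has value at most $\beta$. ∎

## Appendix C: Proof of Theorem 5

### C.1. Upper Bound

Evaluate $z_0=\max_i\mathrm{SMD}(\{i\})$. Since $z_0\le z^*\le nz_0$, one of $O(n\ln n)$ targets $L=z_0(1+1/n)^s$ lies in $[z^*,(1+1/n)z^*]$. For each target, proceed as follows.

One pricing call finds a set with $\mathrm{SMD}(S)\le L$ that contains as many uncovered orders as possible. If $L\ge z^*$, it contains at least a $1/m$ fraction of them. Make $m\lambda$ such calls, where $\lambda=\lceil(1-\gamma)\ln n\rceil+1$, and give each vehicle $\lambda$ of the sets. Abandon the target if more than $n^\gamma/e$ orders remain; this cannot happen when $L\ge z^*$.

Evaluate $\mathrm{SMD}$ on all subsets of the remaining orders, and partition those orders optimally among the vehicles. By monotonicity and subadditivity, the combined assignment has makespan at most $\lambda L+z^*$. The best assignment over all targets has ratio $(1-\gamma)\ln n+O(1)$. The number of calls is $n^{O(1)}2^{n^\gamma/e}$, which is at most $2^{n^\gamma}$ for large $n$. ∎

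### C.2. Lower Bound

Apply Proposition 4 with the stated $m$, with $u=2kK$ and with $b=\lceil3n^\gamma\rceil$. Here $k=O((\ln n)^{1/3})$ and $\ln K=o(\ln m)$. By (3), $\ell=(1-\gamma-o(1))\ln n$. All hypotheses therefore hold for large $n$. Put

$$\alpha=\binom qu\le m^u=2^{n^{o(1)}}.$$

Form $H$ by choosing a uniformly random $u$-subset of each block, independently. Let $H^a$ be $H$ together with all of block $a$. The optimal makespan exceeds $\ell\beta$ under $f_H$, and is at most $\beta$ under $f_{H^a}$. We show that an algorithm rarely distinguishes these two functions.

Let $\mathcal U$ be a family of subsets of $I$, each of size at most $u$. Call block $a$ *pivotal* for $(H,\mathcal U)$ if $H^a$ contains a member of $\mathcal U$ and $H$ does not. The next proof adapts the encoding argument that Razborov (1995) used for the switching lemma.

**LEMMA 2.** *For every such $\mathcal U$ and every integer $w\ge1$, the probability that at least $4u^2\alpha w$ blocks are pivotal is at most $2^{-w}$.*

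*Proof:* Fix $H$ with that many pivotal blocks. For each pivotal $a$, choose $U_a\in\mathcal U$ with $U_a\subseteq H^a$. This set meets block $a$ and at most $u-1$ other blocks. Also choose a $u$-subset $G_a$ of block $a$ that contains the elements of $U_a$ in that block.

Join distinct pivotal blocks $a,a'$ if $U_a$ meets block $a'$ or $U_{a'}$ meets block $a$. This graph has average degree at most $2(u-1)$. By Turán's theorem, it has an independent set with at least a $1/(2u-1)$ fraction of its vertices, and hence with at least $2u\alpha w$ vertices. Fix such a set.

For a subset $J$ of the independent set, obtain $H[J]$ from $H$ by replacing its part in each block $a\in J$ with $G_a$. If $J\ne\varnothing$, then $H[J]$ contains a member of $\mathcal U$, namely $U_a$ for any $a\in J$. Moreover, every member it contains meets a block in $J$, since $H$ contains none.

We can thus pass from $H[J]$ to some $H[J\setminus\{a\}]$ using one of $u\alpha$ symbols. Take the first member of $\mathcal U$ contained in $H[J]$, in a fixed order. The symbol identifies one of its elements that lies in a block $a\in J$, and gives the original part of $H$ in that block.

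When $|J|=w$, the pair $(H,J)$ is therefore determined by $H[J]$ and $w$ symbols. Both $H$ and $H[J]$ range over the same $\alpha^B$ possibilities. If $\rho$ is the probability in the lemma, then

$$\rho\,\alpha^B\binom{2u\alpha w}{w}\le\alpha^B(u\alpha)^w.$$

The binomial coefficient is at least $(2u\alpha)^w$, so $\rho\le2^{-w}$. ∎

We run the algorithm on $f_{H^a}$, with $a$ uniform and independent of $H$. By averaging over its random choices, it suffices to bound the success probability of a deterministic algorithm. Append $m$ calls that evaluate the sets it returns, and let $\tau=\lfloor2^{n^\gamma}\rfloor+m$ bound the total number of calls.

On these instances, an answer is a pair $(S,\zeta)$ with $\zeta\in\{0,\dots,n\}$. A call orders all such pairs by $\psi(S,\zeta)$, then by $\zeta$, and then by the fixed order on sets. Because $\psi$ is non-decreasing in $\zeta$, the answer under $f$ is the first pair with $f(S)\le\zeta$.

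A *history* is a non-empty sequence of at most $\tau$ answers. There are at most $2\cdot4^{n\tau}$ histories, and each determines the calls that produced it. For a history $h$, let $\mathcal U_h$ contain each $U\subseteq I$ with $|U|\le u$ such that $f_U(S)\le\zeta$ for some pair $(S,\zeta)$ preceding the last answer of $h$, in the order of the last call. This family does not depend on $H$.

Suppose the runs on $f_H$ and $f_{H^a}$ differ. Let $h$ be the history under $f_H$ up to and including the first differing answer. Since $f_{H^a}\le f_H$, the answer under $f_{H^a}$ precedes the answer under $f_H$. By Theorem 2(iii), $H^a$ contains a member of $\mathcal U_h$ and $H$ does not. Thus $a$ is pivotal for $(H,\mathcal U_h)$.

Apply Lemma 2 with $w=3n\tau$, and take a union bound over histories. With probability at least $1-2^{1-n\tau}$, every history has fewer than $12n\tau u^2\alpha$ pivotal blocks. The run on $f_H$ passes through at most $\tau$ histories. The number of blocks $a$ that change this run is then at most

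$$12n\tau^2u^2\alpha=2^{(2+o(1))n^\gamma}=o(B).$$

With probability $1-o(1)$, the two runs therefore coincide, including the final evaluations. The returned partition then has the same makespan under $f_{H^a}$ as under $f_H$, and this exceeds $\ell\beta$ by Proposition 4(a). The optimum under $f_{H^a}$ is at most $\beta$ by Proposition 4(c). Since $\ell>(1-\gamma-\delta)\ln n$ for large $n$, part (b) follows. ∎
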